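\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title{A Direct Proof of the LMI Design Theorem for Input and State $\mathcal{H}_\infty$-Observers of Linear Parameter-Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the $\mathcal{H}_\infty$-observer design theorem of Khajenejad and Yong, which concerns polytopic linear parameter-varying systems with arbitrary unknown inputs and observers that decouple those inputs. Evaluating the design LMI at one vector and summing over time yields both stability and the performance bound, with no bounded real lemma, Schur complement or congruence transformation. As in the original proof, the bound is relative to the effective noise that drives the estimation error. We show that it can fail for the raw noise, which the original statement names, and we give the corrected raw-noise bound. Furthermore, the non-strict design program, when feasible, attains its minimum and is optimal among designs certified by a common quadratic storage function. Finally, three examples show why these qualifications are needed.
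\end{abstract}

\section{Introduction}
An estimator in a cyber-physical system may have to work with sensor and actuator signals that an adversary has altered. Since the injected data obey no known model or bound, the estimator must cancel their effect exactly and then attenuate the remaining noise. For linear parameter-varying (LPV) systems, Khajenejad and Yong \cite{KY} reduced the second task to a semidefinite program with linear matrix inequality (LMI) constraints. This paper gives an elementary proof of their main result, \cite[Theorem 1]{KY}.

\emph{Literature review.} The three-step observer structure comes from unbiased minimum-variance filtering \cite{GD,YZF}. It was adapted to bounded noise in \cite{Yong} for time-invariant systems, in \cite{KY} for LPV systems, and in \cite{KY2} for several nonlinear classes. The proof in \cite{KY} computes the two input errors and the two state errors in turn. It then imports the performance bound from a bounded real lemma for time-varying systems \cite[Lemma 3]{SBT}, stated in the inverse of the design variable, and recovers the design LMI by a congruence and a change of variables.

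When an LMI of this type is analyzed directly, it is usually reduced by congruences and Schur complements \cite{BEFB}; see \cite{MR,Sab} for recent instances in discrete and continuous time. Another route introduces multipliers through Finsler's lemma \cite{OS,BB}. Our argument borrows the storage function of Willems \cite{Wil}, the averaging of vertex LMIs \cite{BEFB}, and the idea of de Oliveira and Skelton \cite{OS} of treating the next state as a coordinate of a quadratic form. These ideas are classical. The point here is that the LMI of \cite{KY} can be used as it stands, without any reduction.

\emph{Contributions.} Under the decoupling conditions assumed in \cite{KY}, we prove the design theorem in two steps. First, the last two updates of the observer are the same operation with different gains, which gives the error dynamics in a few lines. Second, the quadratic form of the LMI at one explicit vector \emph{is} the dissipation inequality. No outside result is used, and non-strict LMIs suffice. The result covers every scheduling sequence, unknown input, initial error and time horizon.

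We also make the statement precise. The bound established in \cite{KY}, and reproved here, is relative to an effective noise. Read literally for the raw noise, the printed statement is false, and we supply a corrected version. In addition, we show that the design is optimal among common quadratic certificates, and that any feasible design has convergent error radii under bounded noise. These supplements are not needed for the main proof.

\emph{Notation.} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|a\|_S^2\triangleq a^\top Sa$. A list $(a,b,\dots)$ of vectors denotes their vertical stack. The symbols $\succ0$ and $\succeq0$ indicate positive definiteness and semidefiniteness, and $*$ marks a block determined by symmetry. Empty matrices are allowed.

\section{Problem Statement}
\noindent\textbf{\emph{System Assumptions.}} The plant is
\begin{equation}\label{eq:sys}
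\begin{aligned}
x_{k+1}&=A_kx_k+B_ku_k+Gd_k+w_k,\\
y_k&=Cx_k+D_ku_k+Hd_k+v_k,
\end{aligned}
\end{equation}
with state $x_k\in\mathbb{R}^n$, output $y_k\in\mathbb{R}^l$, known input $u_k$ and unknown input $d_k\in\mathbb{R}^p$. Here $A_k=\sum_{i=1}^N\lambda_{i,k}A^i$, and $B_k,D_k,w_k,v_k$ are formed in the same way from $B^i,D^i,w^i_k,v^i_k$. All matrices are known. The \emph{scheduling sequence} is known and satisfies $\lambda_{i,k}\ge0$ and $\sum_i\lambda_{i,k}=1$, but is otherwise arbitrary. We call $(w_k,v_k)$ the \emph{raw noise}. The bounds
\begin{equation}\label{eq:bounds}
\|w^i_k\|\le\eta_w,\quad\|v^i_k\|\le\eta_v,\quad\|x_0-\hat x_{0|0}\|\le\delta_0
\end{equation}
on the noise and on the initial estimate $\hat x_{0|0}$ are needed only for the radii in Corollary~\ref{cor:radii}.

\noindent\textbf{\emph{Unknown Input (or Attack) Signal Assumptions.}} The sequence $d_k$ is arbitrary and may be unbounded.

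\begin{problem}
Choose the observer gain so that, for all scheduling sequences and unknown inputs, the estimation error is stable and the noise energy is amplified by at most a certified factor, and minimize this factor.
\end{problem}

\section{Preliminary Material}
\subsection{System Transformation}
We use the coordinates of \cite{Yong,KY}. Take a singular value decomposition $H=U_1\Sigma V_1^\top$ with $\Sigma$ invertible, and complete $U_1,V_1$ to orthogonal matrices $[U_1\ U_2]$ and $[V_1\ V_2]$. For $j=1,2$, set
\begin{gather*}
d_{j,k}\triangleq V_j^\top d_k,\quad v_{j,k}\triangleq U_j^\top v_k,\quad G_j\triangleq GV_j,\\
C_j\triangleq U_j^\top C,\quad z_{j,k}\triangleq U_j^\top(y_k-D_ku_k).
\end{gather*}
Then \eqref{eq:sys} reads
\begin{equation}\label{eq:sys2}
\begin{aligned}
x_{k+1}&=A_kx_k+B_ku_k+G_1d_{1,k}+G_2d_{2,k}+w_k,\\
z_{1,k}&=C_1x_k+\Sigma d_{1,k}+v_{1,k},\\
z_{2,k}&=C_2x_k+v_{2,k}.
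\end{aligned}
\end{equation}

\section{Fixed-Order Simultaneous Input and State Set-Valued Observers}
\subsection{Set-Valued Observer Design}
The observer of \cite{KY} returns balls whose centers are computed as follows.

\noindent\emph{Unknown Input Estimation}:
\begin{align*}
\hat d_{1,k}&=M_1(z_{1,k}-C_1\hat x_{k|k}),\\
\hat d_{2,k}&=M_2(z_{2,k+1}-C_2\hat x_{k+1|k}),\\
\hat d_k&=V_1\hat d_{1,k}+V_2\hat d_{2,k}.
\end{align*}
\emph{Time Update}:
\begin{align}
\hat x_{k+1|k}&=A_k\hat x_{k|k}+B_ku_k+G_1\hat d_{1,k},\label{eq:pred}\\
\hat x^\star_{k+1|k+1}&=\hat x_{k+1|k}+G_2\hat d_{2,k}.\label{eq:star}
\end{align}
\emph{Measurement Update}:
\begin{equation}\label{eq:meas}
\hat x_{k+1|k+1}=\hat x^\star_{k+1|k+1}+\tilde L(z_{2,k+1}-C_2\hat x^\star_{k+1|k+1}).
\end{equation}
Throughout, we assume the \emph{decoupling conditions}
\begin{equation}\label{eq:dec}
M_1\Sigma=I,\qquad M_2C_2G_2=I.
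\end{equation}
They are part of the hypothesis of \cite[Theorem 1]{KY}, as is the use of $z_2$ alone in \eqref{eq:meas}. Write $e_k\triangleq x_k-\hat x_{k|k}$ and
\begin{gather*}
\Phi\triangleq I-G_2M_2C_2,\qquad\Psi\triangleq I-\tilde LC_2,\\
\hat A^i\triangleq A^i-G_1M_1C_1,\qquad\overline A^i\triangleq\Phi\hat A^i,
\end{gather*}
and let $\hat A_k,\overline A_k$ be the averages of $\hat A^i,\overline A^i$ with weights $\lambda_{i,k}$. The \emph{effective noise} is $\xi_k\triangleq(\overline w_k,\overline v_k)$, where
\begin{align*}
\overline w_k&\triangleq\Phi(w_k-G_1M_1v_{1,k})-G_2M_2v_{2,k+1},\\
\overline v_k&\triangleq v_{2,k+1}.
\end{align*}
Up to a misplaced parenthesis there, this is the input signal in the proof of \cite[Theorem 1]{KY}. Proofs are collected in the Appendix.

\begin{lem}[Error Dynamics]\label{lem:err}
Under \eqref{eq:dec}, for every gain $\tilde L$ and all known and unknown inputs,
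\begin{equation}\label{eq:err}
e_{k+1}=\Psi\overline A_ke_k+\begin{bmatrix}\Psi&-\tilde L\end{bmatrix}\xi_k.
\end{equation}
\end{lem}

\subsection{Optimal $\mathcal{H}_\infty$-Observer}
For a scalar $\eta$, a symmetric matrix $S$ and a matrix $Y$, the design matrices of \cite{KY} are
{\small
\[
\Q_i\triangleq\begin{bmatrix}
S&(\overline A^i)^\top(S-C_2^\top Y^\top)&0&I\\
*&S&[\,S-YC_2\ \ {-Y}\,]&0\\
*&*&\eta I&0\\
*&*&*&\eta I
\end{bmatrix}.
\]}%
Call $(\eta,S,Y)$ \emph{feasible} if $\Q_i\succeq0$ for all $i$, and \emph{strictly feasible} if $\Q_i\succ0$ for all $i$. Strict feasibility is assumed in \cite{KY}.

\begin{thm}[$\mathcal{H}_\infty$-Observer Design]\label{thm:main}
Assume \eqref{eq:dec} and let $(\eta,S,Y)$ be feasible. Then $\eta>0$ and $S\succeq I/\eta$. With $\tilde L=S^{-1}Y$, for every scheduling sequence, all inputs and noise signals, and every $K\ge1$,
\begin{equation}\label{eq:gain}
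\sum_{k=0}^{K-1}\|e_k\|^2\le\eta\|e_0\|_S^2+\eta^2\sum_{k=0}^{K-1}\|\xi_k\|^2.
\end{equation}
Without noise, $\|e_k\|^2\le\eta\|S\|\rho^k\|e_0\|^2$, where $\rho\triangleq1-1/(\eta\|S\|)\in[0,1)$.

Furthermore, any solution of the semidefinite program
\begin{equation}\label{eq:sdp}
\min_{\eta,S,Y}\ \eta\quad\text{s.t.}\quad\Q_i\succeq0,\ \ i=1,\dots,N,
\end{equation}
gives a gain $\tilde L=(S^\star)^{-1}Y^\star$ with performance $\eta^\star$, the lowest level certified by these LMIs.
\end{thm}

For $e_0=0$, \eqref{eq:gain} says that the map $T:\xi\mapsto e$ amplifies energy by at most $\eta^2$. Dividing by $K$ and letting $K\to\infty$ gives the same bound on average power for any $e_0$.

\begin{rem}[Relation to the Printed Statement]
Theorem~\ref{thm:main} contains all that the proof in \cite{KY} establishes. The statement printed there needs three clarifications.
\begin{enumerate}
\item It names the raw noise as the input of $T$, whereas its proof uses $\xi$. For the raw noise the claim is false (Section~\ref{ex:raw}). Corollary~\ref{cor:raw} corrects it.
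\item Its bound $\|T\|\le\eta^2$ refers to energy or power. The induced $\ell_2$-norm is at most $\eta$. Hence it is also at most $\eta^2$ if $\eta\ge1$, but it need not be if $\eta<1$ (Section~\ref{ex:sq}).
\item It minimizes $\eta$ over the strictly feasible set, which is open and so contains no minimizer. The next theorem shows that \eqref{eq:sdp} attains the same infimum and specifies the sense in which it is optimal. The value $\eta^\star$ can exceed the true worst-case gain (Section~\ref{ex:gap}).
\end{enumerate}
\end{rem}

Say that $S\succeq0$ is a \emph{common quadratic certificate} of level $\eta>0$ for $\tilde L$ if, for all $i$ and all vectors $a,c$,
\begin{equation}\label{eq:cert}
\|a^+\|_S^2\le\|a\|_S^2-\|a\|^2/\eta+\eta\|c\|^2,
\end{equation}
where $a^+\triangleq\Psi\overline A^ia+[\,\Psi\ \ {-\tilde L}\,]c$.

\begin{thm}[Optimality and Attainment]\label{thm:opt}
A matrix $S$ is a common quadratic certificate of level $\eta$ for $\tilde L$ if and only if $(\eta,S,S\tilde L)$ is feasible. If \eqref{eq:sdp} is feasible, its minimum $\eta^\star$ is attained, and no gain has such a certificate of lower level. If a strictly feasible triple exists, $\eta^\star$ is also the infimum of $\eta$ over all such triples.
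\end{thm}

Next, we return to the raw noise. By definition, $\xi_k=E\nu_k$, where $\nu_k\triangleq(w_k,v_{1,k},v_{2,k+1})$ and
\[
E\triangleq\begin{bmatrix}\Phi&-\Phi G_1M_1&-G_2M_2\\0&0&I\end{bmatrix}.
\]
If there is no unknown input, then $E=I$.

\begin{cor}[Raw-Noise Performance]\label{cor:raw}
Under the assumptions of Theorem~\ref{thm:main}, with $\kappa=\|E\|$,
\[
\sum_{k=0}^{K-1}\|e_k\|^2\le\eta\|e_0\|_S^2+\kappa^2\eta^2\sum_{k=0}^{K}\big(\|w_k\|^2+\|v_k\|^2\big).
\]
The same bound holds with $\kappa=1$ if $(\eta,S,Y)$ instead satisfies the LMIs obtained by replacing the $(2,3)$ block of each $\Q_i$ with $[\,S-YC_2\ \ {-Y}\,]E$ and resizing the third block row and column accordingly.
\end{cor}

Finally, the same proof supplies radii for the balls around the estimates.

\begin{cor}[Radii and Convergence]\label{cor:radii}
Assume \eqref{eq:bounds} and the hypotheses of Theorem~\ref{thm:main}. Put $\overline\xi\triangleq\|E\|(\eta_w^2+2\eta_v^2)^{1/2}$ and $\beta\triangleq\max_i\|V_1M_1C_1+V_2M_2C_2\hat A^i\|$. Then $\|e_k\|$, $\|x_{k+1}-\hat x^\star_{k+1|k+1}\|$ and $\|d_k-\hat d_k\|$ are at most, respectively,
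\begin{align*}
\delta^x_k&=\big[\eta\|S\|\big(\rho^k\delta_0^2+(1-\rho^k)\eta^2\overline\xi^{\,2}\big)\big]^{1/2},\\
\delta^{x,\star}_{k+1}&=\max\nolimits_i\|\overline A^i\|\,\delta^x_k+\overline\xi,\\
\delta^d_k&=\beta\delta^x_k+\|V_2M_2C_2\|\eta_w\\
&\quad+\big(\|(V_2M_2C_2G_1-V_1)M_1\|+\|V_2M_2\|\big)\eta_v.
\end{align*}
All three radii converge as $k\to\infty$.
\end{cor}

These radii differ from those in \cite[Theorems 3 and 4]{KY}, whose convergence is proved under the extra condition $\max_i\|\Psi\overline A^i\|<1$. Uniformly bounded radii are also derived in \cite{KY2}, from the LMIs of that paper.

\section{Illustrative Examples}
Below, $f_j$ is the $j$th standard basis vector, and $e_0=0$ whenever a gain is computed.

\subsection{Raw Noise}\label{ex:raw}
Let $n=l=2$, $p=N=1$, $C=I$, $H=f_1$, $G=5f_1$ and $A^1=5f_1f_1^\top$. Then $C_1=f_1^\top$, $C_2=f_2^\top$, $M_1=1$, $G_2$ is empty and $\overline A^1=0$. The triple $(2,I,0)$ is strictly feasible, because $\Q_1$ splits into copies of $\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]$ and the scalar $2$.

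Let the only nonzero noise be $v_0=\varepsilon f_1$. Then $e_1=-5\varepsilon\Psi f_1=-5\varepsilon f_1$ for \emph{every} $\tilde L$. The induced norm from the raw noise is therefore at least $5$, and the energy gain is at least $25$. Both exceed $\eta^2=4$. Since $5$ can be replaced by any number, no bound in terms of $\eta$ alone is possible.

\subsection{Energy Gain and Induced Norm}\label{ex:sq}
Let $n=l=N=1$, $p=0$, $A^1=0$ and $C=C_2=1$. The triple $(\frac45,\frac32,\frac34)$ is strictly feasible, since $\eta S>1$ and $\eta S>(S-Y)^2+Y^2$. It gives $e_{k+1}=(w_k-v_{k+1})/2$. The induced norm is $1/\sqrt2$, which lies strictly between $\eta^2$ and $\eta$.

\subsection{Certified and True Performance}\label{ex:gap}
Common quadratic certificates are known to be conservative under switching (cf.\ \cite{AS}), and this also occurs here. Let $n=4$, $l=1$, $p=0$, $C=0$, $N=2$ and
\begin{align*}
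A^1&=5(f_2+f_3)f_1^\top+5f_4f_2^\top,\\
A^2&=5(f_2-f_3)f_1^\top+5f_4f_3^\top.
\end{align*}
The matrix $S=\mathrm{diag}(1301,26,26,1)$ satisfies $S-(A^i)^\top SA^i\succ0$, so $(\eta,S,0)$ is strictly feasible for large $\eta$.

For any feasible triple, \eqref{eq:cert} gives $\|f_1\|_S^2\le\eta$ (take $a=0$) and $\|A^ia\|_S\le\|a\|_S$ (take $c=0$). By the parallelogram law and $S\succeq I/\eta$,
\begin{align*}
\eta&\ge\tfrac12\big(\|A^1f_1\|_S^2+\|A^2f_1\|_S^2\big)\\
&=25\big(\|f_2\|_S^2+\|f_3\|_S^2\big)\ge1250\|f_4\|_S^2\ge1250/\eta.
\end{align*}
Thus $\eta^\star\ge25\sqrt2>35$. On the other hand, $\|A^i\|=5\sqrt2$, $\|A^iA^j\|=25$, and all triple products vanish. With $\tilde L=0$ and noise at negative times set to zero,
\[
e_{k+1}=w_k+A_kw_{k-1}+A_kA_{k-1}w_{k-2}.
\]
Hence the induced norm is at most $26+5\sqrt2<34$ for every scheduling sequence.

\section{Conclusion}
Under the decoupling conditions, the $\mathcal{H}_\infty$-observer design theorem of \cite{KY} follows from one evaluation of its LMI along the error trajectory. The resulting bound is relative to the effective noise, and the optimal design is the best one with a common quadratic certificate. The same evaluation yields a corrected design for the raw noise and, for bounded noise, convergent radii of the set-valued estimates.

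\section*{Appendix: Proofs}
\setcounter{subsection}{0}
The first two subsections form the complete proof of the design theorem. The others concern the supplements.

\subsection{Proof of Lemma \ref{lem:err}}
Since $M_1\Sigma=I$, we have $d_{1,k}-\hat d_{1,k}=-M_1(C_1e_k+v_{1,k})$. Subtracting \eqref{eq:pred} from \eqref{eq:sys2} gives $x_{k+1}-\hat x_{k+1|k}=r_k+G_2d_{2,k}$, where
\[
r_k\triangleq\hat A_ke_k+w_k-G_1M_1v_{1,k}.
\]
Both \eqref{eq:star} and \eqref{eq:meas} have the form $\hat x\mapsto\hat x+J(z_{2,k+1}-C_2\hat x)$, which turns an error $\epsilon$ into $(I-JC_2)\epsilon-Jv_{2,k+1}$. In \eqref{eq:star}, $J=G_2M_2$. Since $\Phi G_2=0$ by \eqref{eq:dec}, the error becomes
\begin{equation}\label{eq:starerr}
\Phi r_k-G_2M_2v_{2,k+1}=\overline A_ke_k+\overline w_k.
\end{equation}
In \eqref{eq:meas}, $J=\tilde L$, and \eqref{eq:err} follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}
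We have $\eta>0$, because a zero diagonal block of $\Q_i\succeq0$ would force the block $I$ in its row to vanish. The quadratic form of $\Q_i$ at $(a,0,0,-a/\eta)$ equals $\|a\|_S^2-\|a\|^2/\eta$. Hence $S\succeq I/\eta$ and $\rho\in[0,1)$.

Multiplying \eqref{eq:err} by $S$ gives
\begin{equation}\label{eq:Serr}
Se_{k+1}=(S-YC_2)\overline A_ke_k+[\,S-YC_2\ \ {-Y}\,]\xi_k.
\end{equation}
The matrix $\sum_i\lambda_{i,k}\Q_i\succeq0$ is $\Q_i$ with $\overline A_k$ in place of $\overline A^i$. Evaluate its quadratic form at
\[
\boxed{\,q_k=(e_k,\ -e_{k+1},\ \xi_k,\ -e_k/\eta).\,}
\]
The diagonal blocks contribute
\[
\|e_k\|_S^2+\|e_{k+1}\|_S^2+\eta\|\xi_k\|^2+\|e_k\|^2/\eta.
\]
By \eqref{eq:Serr}, the blocks $(2,1)$ and $(2,3)$ and their transposes contribute $-2\|e_{k+1}\|_S^2$. The two identity blocks contribute $-2\|e_k\|^2/\eta$. Therefore
\begin{equation}\label{eq:diss}
0\le\|e_k\|_S^2-\|e_{k+1}\|_S^2+\eta\|\xi_k\|^2-\|e_k\|^2/\eta.
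\end{equation}
Summing over $k<K$, dropping $-\|e_K\|_S^2$ and multiplying by $\eta$ gives \eqref{eq:gain}.

Since $\|e_k\|^2\ge\|e_k\|_S^2/\|S\|$, \eqref{eq:diss} also gives
\begin{equation}\label{eq:contr}
\|e_{k+1}\|_S^2\le\rho\|e_k\|_S^2+\eta\|\xi_k\|^2.
\end{equation}
With $\xi=0$ and $\|e_k\|^2\le\eta\|e_k\|_S^2$, this proves the exponential decay. The last assertion is the first one applied to a minimizer of \eqref{eq:sdp}. \qed

\subsection{Proof of Theorem \ref{thm:opt}}
Let $S\succeq0$, $\eta>0$, $Y=S\tilde L$ and $q=(a,-a^+,c,-a/\eta)$. By the computation leading to \eqref{eq:diss}, $q^\top\Q_iq\ge0$ is exactly \eqref{eq:cert}. The second and fourth block entries of $\Q_iq$ vanish. Thus, for $h=(0,b,0,b')$,
\[
(q+h)^\top\Q_i(q+h)=q^\top\Q_iq+\|b\|_S^2+\eta\|b'\|^2.
\]
Every vector has the form $q+h$, which proves the equivalence.

For attainment, evaluate $\Q_i\succeq0$ at $(0,-a,c,0)$ with $c=(a,-C_2a)$. The terms in $Y$ cancel, leaving $\|a\|_S^2\le\eta(\|a\|^2+\|C_2a\|^2)$. On the feasible set with $\eta\le\eta_0$, the diagonal blocks of $\Q_i$ are therefore bounded. Positive semidefiniteness then bounds all its entries, including those of $Y$. This set is also closed, so the minimum is attained. By the equivalence, no certificate has a lower level.

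Finally, $\Q_i$ is affine in $(\eta,S,Y)$. The open segment from a minimizer to a strictly feasible triple is thus strictly feasible, so the two infima agree. \qed

\subsection{Proof of Corollary \ref{cor:raw}}
Since $\|v_{1,k}\|^2+\|v_{2,k}\|^2=\|v_k\|^2$, we have
\[
\sum_{k=0}^{K-1}\|\nu_k\|^2\le\sum_{k=0}^{K}\big(\|w_k\|^2+\|v_k\|^2\big).
\]
The first claim follows from \eqref{eq:gain} and $\|\xi_k\|\le\|E\|\|\nu_k\|$. For the modified LMIs, substitute $\xi_k=E\nu_k$ in \eqref{eq:Serr} and use $\nu_k$ as the third entry of $q_k$. The proof of Theorem~\ref{thm:main} then gives \eqref{eq:gain} with $\nu_k$ in place of $\xi_k$. \qed

\subsection{Proof of Corollary \ref{cor:radii}}
By \eqref{eq:bounds} and convexity, $\|w_k\|\le\eta_w$ and $\|v_k\|\le\eta_v$, so $\|\xi_k\|\le\overline\xi$. Iterating \eqref{eq:contr} gives
\[
\|e_k\|_S^2\le\rho^k\|S\|\delta_0^2+\eta^2\|S\|(1-\rho^k)\overline\xi^{\,2}.
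\]
With $\|e_k\|^2\le\eta\|e_k\|_S^2$, this yields $\delta^x_k$. The radius $\delta^{x,\star}_{k+1}$ follows from \eqref{eq:starerr}. By \eqref{eq:dec},
\begin{align*}
d_k-\hat d_k={}&-V_1M_1(C_1e_k+v_{1,k})\\
&-V_2M_2(C_2r_k+v_{2,k+1}).
\end{align*}
Substituting $r_k$ and applying the triangle inequality gives $\delta^d_k$. The radii converge because $\rho^k\to0$. \qed

\end{document}
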